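# Hidden Biases and the Limits of Exact Learning in Conjugated Harmoniums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent variable model is conjugated when its prior and posterior lie in one exponential family. Conjugation constrains the parameters of the likelihood, and we can train them by gradient methods without breaking it only if the constraint has a continuum of solutions. Here we ask which observable families allow this, when the latent variable is continuous and its exponential family may be chosen at will. Firstly, we show under two nondegeneracy conditions that every analytic conjugated model has a hidden link function, in which learning only shifts a bias, and whose level sets are algebraic. We then classify all one-parameter observable families. A family supports free loadings if the graph of its log-partition function has a polynomial parameterization, exactly one learnable parameter if it has only an exponential-polynomial parameterization, and no learnable parameter otherwise. Finally, we apply the classification. Inverse Gaussian observations support free loadings, Poisson and generalized Poisson observations support one parameter, and binomial, negative binomial and Conway–Maxwell Poisson observations support none.

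## 1. Introduction

Inference in a latent variable model is simplest when the prior and posterior share an exponential family. Sokoloski [18] characterized the exponential family likelihoods with this property. Their natural parameters and their log-partition function must both be affine in the latent sufficient statistic, and the resulting joint densities are called conjugated harmoniums. This extends the classical theory of conjugate priors [5] to likelihoods that have parameters of their own.

The examples in [18] differ sharply in how much they can learn. With a finite latent space every parameter is free, and with Gaussian observations every loading is free. In contrast, the general construction for Bayesian parameter estimation fixes the likelihood completely. One might hope that this only reflects a poor choice of latent statistic, and that a larger one would let any observable family learn.

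In this paper we determine when such a statistic exists. The closest earlier work is by Lee, Green and Ryan [13], who asked when a random effect stays conjugate as covariates vary. They fixed the standard two-dimensional conjugate family and treated four distributions, finding nontrivial solutions for the Gaussian, Poisson and gamma, and none for the binomial. We allow every observable exponential family and every finite-dimensional conjugate family. Shekhovtsov et al. [17] showed that autoencoders with exact exponential family posteriors are harmoniums, but did not require a conjugate prior.

Mathematically, we ask when a nonlinear function can send one finite-rank kernel to another. The answer is classical if the inner kernel is known to be a sum $z+t$. This is the equation of Levi-Civita [14], and exponential polynomials likewise describe the location families that are exponential families [6]. Atzmon and Pinkus [1] treated functions that act boundedly on the ranks of *all* matrices of a given rank. We are given a single, unknown kernel, and our main task is to show that an additive structure is forced.

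We prove this for observable families of any dimension (Thm. 3.2). For one-parameter families we obtain a complete classification (Thm. 3.6), which we then apply to a range of standard distributions. The longer proofs are in the appendix.

## 2. Background

We write $X$ and $Z$ for the observable and latent variables, and $t$ for the learnable parameters of the likelihood. The spaces $\mathcal Z$ and $\mathcal T$ in which $z$ and $t$ vary are connected real-analytic manifolds of any finite dimension.

### 2.1 Observable Families

Let $\mathcal M_X$ be a minimal exponential family with log-densities $\mathbf s_X(x)\cdot\boldsymbol\theta-\psi_X(\boldsymbol\theta)$. An *$n$-parameter family* is a connected, $n$-dimensional analytic submanifold of the interior of its natural parameter space, so that curved families are included. We identify the family with its *graph*
$$\Gamma=\{(\boldsymbol\theta,\psi_X(\boldsymbol\theta))\}\subset\mathbb R^{d_X+1}.$$

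A connected analytic submanifold is *algebraic* if it lies in a real algebraic set of the same dimension. An *exponential polynomial* on $\mathbb R^n$ is a real-valued, finite linear combination of functions $v^\beta e^{\lambda\cdot v}$ with $\lambda\in\mathbb C^n$. We call $\Gamma$ *polynomial*, or *exponential-polynomial*, if some nonempty open subset of it is parameterized by a map with coordinates of that kind.

### 2.2 Conjugated Models

A *model* is an analytic map $\gamma:\mathcal Z\times\mathcal T\to\Gamma$, where $\gamma(z,t)$ specifies the density of $X$ given $Z=z$ at parameters $t$. The model is *conjugated* if one exponential family $\mathcal M_Z$ is a conjugate prior family for every $t$. By the Conjugation Theorem of [18], this means that
$$\gamma(z,t)=\big(\boldsymbol\theta_X(t)+\boldsymbol\Theta_{XZ}(t)\cdot\mathbf s_Z(z),\ \ \chi(t)+\boldsymbol\rho(t)\cdot\mathbf s_Z(z)\big).$$
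Since we may choose $\mathbf s_Z$, a model is conjugated if and only if it has *finite rank*, that is,
$$\gamma(z,t)=\sum_{j=1}^d s_j(z)\,\mathbf c_j(t).\tag{2.1}$$
Indeed, given (2.1) we may take the $s_j$ as sufficient statistics, with $e^{-\sum_j s_j^2}$ times a probability measure as base measure. We may choose the $s_j$ among the coordinates of the functions $\gamma(\cdot,t)$, so we take $s_j$ and $\mathbf c_j$ to be analytic.

## 3. The Structure of Conjugated Models

### 3.1 Hidden Biases

We consider models in which the parameters can move the likelihood in every direction, and in which no feature of the likelihood ignores the latent variable.

**Definition 3.1.** A model is *adjustable* if $\partial_t\gamma$ has rank $n$ at some point. It is *responsive* if there is no nonconstant analytic function $c$, on a connected open subset of $\Gamma$, such that $c\circ\gamma$ is independent of $z$ on a nonempty open set.

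Responsiveness costs little. If it fails for an adjustable model, then near a generic point $c\circ\gamma$ is a submersive function of $t$ alone. Fixing its value gives an adjustable model on a level set of $c$, which is an $(n-1)$-parameter family. By repeating this within the region where $\partial_z\gamma\ne0$, we reach a responsive model with $n\geq1$.

Our main result makes no assumption about the form of $\psi_X$, of $\mathbf s_Z$, or of the dependence on $t$, beyond analyticity.

**Theorem 3.2 (The Hidden Bias Theorem).** *Suppose that $\gamma$ is conjugated, adjustable and responsive. Then every nonempty open subset of $\mathcal Z\times\mathcal T$ contains a product of balls on which*
$$\ell(\gamma(z,t))=g(z)+h(t),\tag{3.1}$$
*where $g$ and $h$ are analytic, and $\ell$ is an analytic submersion from an open subset of $\Gamma$ to $\mathbb R^k$, $0\le k\le n$, whose level sets are algebraic.*

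We call $\ell$ the link and $h$ the hidden bias. For example, let $X$ be normal with mean $t_1+t_2z_1$ and precision $e^{z_2+t_3}$. The link is the log-precision, its level sets in $\Gamma$ are parabolas, and the loading $t_2$ acts along them. The theorem says that this division of labour is universal. Anything that is not a bias must act along algebraic subsets of $\Gamma$.

Let us say that a model has *free loadings* if $t\mapsto(\gamma(z_1,t),\gamma(z_2,t))$ has rank $2n$ at some $(z_1,z_2,t)$. This says that the likelihoods at two latent states can be tuned independently, as in factor analysis.

**Corollary 3.3.** *If a conjugated model has free loadings, then $\Gamma$ is algebraic.*

*Proof.* By analyticity the rank is $2n$ on a dense open subset of $\mathcal Z^2\times\mathcal T$, so the model is adjustable and responsive. By (3.1), $\ell(\gamma(z_1,t))-\ell(\gamma(z_2,t))$ does not depend on $t$. Hence $k=0$. An open subset of $\Gamma$ is then algebraic, and so is $\Gamma$. ∎

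At the other extreme, $k=n$, the link is a coordinate system. The following version of Levi-Civita's theorem then determines the family.

**Lemma 3.4.** *If a conjugated, adjustable and responsive model satisfies (3.1) with $\ell$ a coordinate system on an open subset of $\Gamma$, then the coordinates of $\ell^{-1}$ are exponential polynomials.*

**Corollary 3.5.** *Suppose that $\Gamma$ contains no algebraic arc. Then it supports a conjugated, adjustable and responsive model if and only if it is exponential-polynomial. Near a generic point, every such model has the form $\Phi(g(z)+h(t))$ for an exponential-polynomial parameterization $\Phi$.*

*Proof.* An algebraic level set of positive dimension contains algebraic arcs, so $k=n$ and Lemma 3.4 applies. Conversely, $\Phi(z+t)$ has finite rank for every exponential polynomial $\Phi$, and on small balls it is adjustable and responsive. ∎

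### 3.2 One-Parameter Families

When $n=1$, a model is adjustable and responsive exactly when it depends on both $t$ and $z$. We then call it *nontrivial*. In this case we can also settle the algebraic families.

**Theorem 3.6 (The Classification Theorem).** *Let $\Gamma$ be a one-parameter family.*

1. *If $\Gamma$ is polynomial, it supports conjugated models with free loadings. There is a polynomial parameterization $P$ such that, near generic points, the conjugated models are exactly the maps $P(v(z,t))$ with $v$ of finite rank.*
2. *If $\Gamma$ is exponential-polynomial but not polynomial, it supports nontrivial conjugated models. Near a generic point, each has the form $\Phi(g(z)+h(t))$, where $g$ and $h$ are scalar and $\Phi$ is an exponential polynomial. Each therefore has exactly one identifiable parameter.*
3. *Otherwise $\Gamma$ is* rigid*: it supports no nontrivial conjugated model.*

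The theorem applies to each observation in a sequence of conditionally independent observations that share a conjugate prior family, which is the setting of recursive inference in [18]. If we read $t$ as a covariate, it also answers the question of [13] for all exponential families and all conjugate families at once.

## 4. Example Families

The following families are not rigid. In the table $c$ is a known constant, and $v$ ranges over a suitable interval.

| Family | Parameterization of $\Gamma$ | Learnable |
|---|---|---|
| Normal, unit variance | $(v,\ v^2/2)$ | free loadings |
| Inverse Gaussian, unit shape | $(-v^2/2,\ -v)$ | free loadings |
| Tweedie, rational index $\alpha=p/q>0$ | $(-v^q,\ cv^p)$ | free loadings |
| Tweedie, $\alpha$ negative or irrational | $(-e^v,\ ce^{\alpha v})$ | one parameter |
| Poisson | $(v,\ e^v)$ | one parameter |
| Gamma, known shape | $(-e^v,\ -cv)$ | one parameter |
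| Generalized Poisson | $(v-e^v,\ ce^v)$ | one parameter |
| von Mises, known concentration | $(c\cos v,\ c\sin v,\ \text{const})$ | one parameter |

None of the last five is polynomial. Polynomials with $Q=c(-P)^\alpha$ satisfy $\alpha=\deg Q/\deg P$, the next three graphs are not algebraic, and the last lies on a circle.

### 4.1 Factor Analysis Beyond the Gaussian

Let $X_i$ be the time at which a Brownian motion with drift $b_i+\mathbf w_i\cdot\mathbf z$ first reaches level one, where $b_i$, $\mathbf w_i$ and $\mathbf z$ are positive and the motions are independent. Then $X_i$ is inverse Gaussian, and its log-likelihood is quadratic in $\mathbf z$. Truncated normal priors are therefore conjugate for all loadings, as is well known for a single drift [3]. The same construction works for Tweedie families of positive rational index, with latent statistics of degree $\max(p,q)$. Theorem 3.6 shows that it has no substitute at any irrational index.

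### 4.2 A Bias That Is Hidden

The generalized Poisson family is an overdispersed count family with probabilities
$$\frac{c(c+x)^{x-1}}{x!}\,\lambda^xe^{-\lambda(c+x)},\qquad 0<\lambda<1.$$
Let $\lambda=tz$ with $t,z\in(0,1)$, and let $\mathbf s_Z(z)=(\log z,z)$. We obtain a conjugated harmonium with
$$\theta_X=\log t,\qquad \boldsymbol\Theta_{XZ}=(1,-t),\qquad \boldsymbol\rho=(0,ct),\qquad \chi=0.$$
The link is $\log\lambda$, which is not the natural parameter. Shifting the hidden bias therefore changes the interactions of the harmonium as well as its observable bias.

### 4.3 Rigid Families

Rigidity can often be read from the complex zeros of the partition function.

**Theorem 4.1.** *Suppose that $d_X=1$, and that for some real $\kappa\neq0$ the function $e^{\psi_X/\kappa}$ extends to an entire function with at least two distinct zeros. Then the family is rigid. In particular, the following are rigid:*

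- *the binomial, negative binomial and hyperbolic secant families;*
- *every family with $d_X=1$ and a bounded sufficient statistic;*
- *the Conway–Maxwell Poisson family with any fixed shape $\nu>0$, $\nu\ne1$.*

Thus no enlargement of the beta family removes the obstruction that [13] found for the binomial. The overdispersed count families also behave differently from one another, since the generalized Poisson can learn while the negative binomial cannot.

### 4.4 Vector Observations

When we observe a vector, the log-partition functions of its components may cancel, so Theorem 3.6 cannot be applied one component at a time. For example, let two exponential clocks race with rates $e^{v_1}$ and $e^{v_2}$. The winner and the winning time are independent Bernoulli and exponential variables, and their joint graph is
$$(v_1-v_2,\ -e^{v_1}-e^{v_2},\ -v_2).$$
The choice alone is rigid, yet the choice and the time together support the adjustable model $\mathbf v=\mathbf z+\mathbf t$. Our next result limits such cooperation.

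**Theorem 4.2.**

1. *If $X$ takes finitely many values, then in every adjustable conjugated model $X$ is independent of $Z$.*
2. *If $\mathbf s_X$ is integer-valued, then no conjugated model on the full family $\mathcal M_X$ has free loadings.*

The first part covers products of Bernoulli variables, Boltzmann machines, and all their curved subfamilies. The second rules out a conjugated factor analysis with free loadings for count data, whatever dependence we allow among the counts.

## 5. Discussion

Every exponential family has a conjugate prior, but few have one that survives a change in the likelihood. We have shown that with a continuous latent variable there are only two ways for it to survive. The parameters may shift a bias in a suitable link, or they may act along an algebraic part of the graph of the log-partition function. This gives a reason to build conjugated models of discrete data from finite mixtures, as is done in [18].

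Our results have three limits. They concern analytic models, and describe them near generic points. For $n>1$ they assume adjustability, and they give an exact existence criterion only when $\Gamma$ has no algebraic arcs. Finally, they concern conjugacy alone, and do not guarantee a closed form for the latent log-partition function.

## Appendix A. Proofs

### A.1 Results That We Use

All varieties are complex and irreducible. A semi-abelian variety is an extension of an abelian variety by a torus. It is commutative, and is a Zariski locally trivial bundle over the abelian variety [7].

**(T1)** Let $E$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_n$. If $I\subset E[\zeta_1,\dots,\zeta_n]$ is the ideal of principal symbols of a left ideal of $E[\partial_1,\dots,\partial_n]$, then $\sqrt I$ is closed under the Poisson bracket [8].

**(T2)** Every algebraic foliation on a variety $W$ is the pull-back, under a dominant rational map $W\dashrightarrow W'$, of a foliation that has no covering family of positive-dimensional tangent subvarieties. This is [15, Lemma 2.4], applied to a covering family of maximal dimension.

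**(T3)** Every smooth variety has a morphism to a semi-abelian variety, its quasi-Albanese map, that induces an isomorphism on $H^1(\cdot,\mathbb C)$ [7, 10].

**(T4)** Let $A$ and $B$ be smooth varieties and $G$ a semi-abelian variety. A rational map $f:A\times B\dashrightarrow G$ that is regular in codimension one is a morphism [4, §4.4], and has the form $f_1(a)+f_2(b)$. The latter claim is [11, Ch. II, §1] for abelian varieties and Rosenlicht's unit theorem [16] for tori. The general case follows by applying these in turn to $f(a,b)-f(a,b_0)-f(a_0,b)+f(a_0,b_0)$.

**(T5)** A closed regular one-form on a smooth affine variety whose cohomology class vanishes is the differential of a regular function [9].

### A.2 Proof of Theorem 3.2

We encode the derivatives of $\Gamma$ in an algebraic variety, find closed one-forms on it that split into a $z$-part and a $t$-part, and integrate them. The use of Kähler differentials killed by a Lie derivative follows Ax [2].

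**Setting.** Choose a base point in the given open set at which $\partial_t\gamma$ has rank $n$, and complexify near it. We will move it finitely many times to a nearby real point outside a proper analytic subset.

Let $K$, $L$ and $\widehat M$ be the fields of meromorphic germs in $z$, in $t$, and in $(z,t)$. Let $M=KL\subset\widehat M$, which is the fraction field of $K\otimes_{\mathbb C}L$. Let $F$ be the field of meromorphic germs on $\Gamma$, embedded in $\widehat M$ by composition with $\gamma$. By responsiveness, applied to real and imaginary parts,
$$F\cap L=\mathbb C.\tag{A.1}$$

Choose local coordinates $u_1,\dots,u_n$ on $\Gamma$ among the ambient coordinates $y_0,\dots,y_{d_X}$, and write $\partial_i=\partial/\partial u_i$. By (2.1), each $y_m$ lies in $F\cap M$. If $f\in F\cap M$, we can solve $\partial_tf=\sum_i\partial_if\,\partial_tu_i$ by Cramer's rule, so $\partial_if\in F\cap M$. Hence the field $E_0$ generated by all derivatives of the $y_m$ lies in $F\cap M$.

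We write $\Omega$ for Kähler differentials over $\mathbb C$, and $d$ for the algebraic differential. Thus $\Omega_M=M\Omega_K\oplus M\Omega_L$. The map $(z,t)\mapsto(z,\gamma(z,t))$ is a submersion, so algebraically independent elements of $F$ remain independent over $K$. Therefore, for any subfield $E\subset F\cap M$,
$$\text{the projection } M\Omega_E\to M\Omega_L\text{ is injective.}\tag{A.2}$$

For $f\in E_0$, put $\eta_f=df-\sum_i\partial_if\,du_i$, and let $N$ be the $E_0$-span of these forms. Then $\Omega_{E_0}=N\oplus\bigoplus_iE_0\,du_i$. Since $f\mapsto\eta_f$ is a derivation, $N$ is spanned by the $\eta_{\partial^\beta y_m}$.

A derivation $D$ acts on forms by $\mathcal L_D(f\,df')=Df\,df'+f\,dDf'$. Direct calculation gives
$$\mathcal L_{\partial_i}\eta_f=\eta_{\partial_if},\qquad \mathcal L_D\eta_f=\sum_iDu_i\,\eta_{\partial_if},\tag{A.3}$$
where $D$ is any partial derivative in $z$ or $t$. For such $D$, the operator $\mathcal L_D$ preserves both summands of $\Omega_M$.

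**Step 1: $N$ is finite-dimensional.** Fix $y=y_m$, and let $N_j$ be the $E_0$-span of the $\eta_{\partial^\beta y}$ with $|\beta|\le j$. This filters the cyclic $E_0[\partial]$-module generated by $\eta_y$. Write its associated graded module as $E_0[\zeta]/I$.

Let $D$ be a partial derivative in $z$. The projection of $\eta_y$ to $M\Omega_L$ lies in the $M$-span of the differentials of the entries of the $\mathbf c_j$. This space is finite-dimensional and stable under $\mathcal L_D$. By (A.2), some $\mathcal L_D^j\eta_y$ is therefore an $M$-linear combination of its predecessors, and so lies in $MN_{j-1}$. By (A.3),
$$\Big(\sum_iDu_i\,\zeta_i\Big)^j\in M\otimes_{E_0} I.$$
In characteristic zero $M\otimes_{E_0}\sqrt I$ is a radical ideal, so it contains $\sum_iDu_i\,\zeta_i$.

View the linear forms in $\sqrt I$ as vector fields on $\Gamma$. By (T1) they form an involutive distribution, and we have just seen that it contains every $z$-derivative of $\gamma$. If its rank were less than $n$, the Frobenius theorem would give a nonconstant holomorphic first integral near a generic real point. Its real or imaginary part would contradict responsiveness. Hence $\sqrt I$ contains every $\zeta_i$, and $E_0[\zeta]/I$ is finite-dimensional.

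It follows that $r=\dim N$ is finite, and that $E_0$ has transcendence degree $n+r$. Moreover, $E_0$ is finitely generated. Indeed, for large $j$ the derivatives of order $j+1$ are algebraic over those of order at most $j$. Differentiating their minimal polynomials shows that derivatives of higher order generate nothing new.

**Step 2: $N$ is spanned by forms that split.** Arrange a basis of $N$ in a column $\eta$, so that $\mathcal L_{\partial_i}\eta=R_i\eta$ for matrices $R_i$ over $E_0$. Move the base point so that the $R_i$ are holomorphic. Because the $\mathcal L_{\partial_i}$ commute, the system $\partial_iY=R_iY$ is integrable, and it has an invertible holomorphic solution $Y$ with entries in $F$.

Put $\omega=Y^{-1}\eta$, a column with entries in $\widehat M\otimes_M\Omega_M$. For any partial derivative $D$ in $z$ or $t$, (A.3) and the chain rule give
$$\mathcal L_D\eta=\sum_iDu_i\,R_i\eta,\qquad DY=\sum_iDu_i\,R_iY.$$
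Hence $\mathcal L_D\omega=0$.

Expand the $L$-component of $\omega_j$ in the differentials of a transcendence basis of $L$. Its coefficients are killed by every $z$-derivative, so they lie in $L$. Arguing likewise for the $K$-component, we find that
$$\omega_j=\alpha_j+\beta_j,\qquad\alpha_j\in\Omega_K,\quad\beta_j\in\Omega_L.\tag{A.4}$$
In particular $\omega_j\in\Omega_M$. The $\omega_j$ are linearly independent and $\eta=Y\omega$, so $Y$ has entries in $M$. Thus $E=E_0(Y)$ is a finitely generated subfield of $F\cap M$, and $\omega_j\in\Omega_E$.

**Step 3: the $\omega_j$ are closed.** Choose smooth affine varieties $A$ and $B$ whose function fields are subfields of $K$ and $L$. We take these fields large enough that $E\subset\mathbb C(A\times B)$, and choose the varieties so that the $\alpha_j$ are regular on $A$ and the $\beta_j$ on $B$. Let $W$ be a smooth affine variety with function field $E$, and let $\pi:A\times B\dashrightarrow W$ be the induced dominant map. By (A.2), at a general point $d\pi$ maps the tangent space of $B$ onto that of $W$.

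Let $\sigma=d\omega_j$. By (A.4), $\pi^*\sigma=d\alpha_j+d\beta_j$ vanishes on every pair consisting of a vector tangent to $A$ and a vector tangent to $B$. Hence $d\pi$ maps vectors tangent to $A$ into $\ker\sigma$, which is a foliation because $\sigma$ is closed.

Suppose that $\sigma\neq0$, and apply (T2) to $\ker\sigma$. Then $\dim W'\ge1$. The images in $W'$ of the varieties $A\times\{b\}$ form a covering family tangent to the foliation on $W'$, so they are points. Hence $\mathbb C(W')\subset E\cap L$, which contradicts (A.1). Therefore $d\omega_j=0$.

We now have $d\eta_i=\sum_jdY_{ij}\wedge\omega_j$. A derivation $\xi$ of $E$ over $E_0$ annihilates $d\eta_i$ and every $\omega_j$ under contraction, so $\sum_j\xi(Y_{ij})\,\omega_j=0$. Hence $\xi Y=0$ and $\xi=0$. It follows that $E$ is algebraic over $E_0$, and $\dim W=n+r$. We shrink $W$ so that the $y_m$ are regular and the forms $du_i,\omega_j$ are a frame of its cotangent bundle.

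**Step 4: construction of the link.** Let $\varphi_0:W\to G_0$ be the quasi-Albanese map (T3), and let $T_0$ be the torus of $G_0$. There are finitely many prime divisors $Q\subset A\times B$ along which $\pi$ is not a morphism to $W$.

Along such a $Q$, the map to the abelian variety $G_0/T_0$ is generically regular. In a local trivialization of $G_0$, the orders of the torus coordinates along $Q$ define a cocharacter $\lambda_Q$ of $T_0$. The map $\varphi_0\circ\pi$ sends a small loop around $Q$ to the homology class of $\lambda_Q$. The period of $\pi^*\omega_j=\alpha_j+\beta_j$ on this loop is zero, since the form is closed and regular on $A\times B$.

Let $T$ be the subtorus generated by the $\lambda_Q$, and let $\varphi:W\to G=G_0/T$ be the induced map. The $\lambda_Q$ span $H_1(T,\mathbb Q)$, so the vanishing of these periods gives
$$[\omega_j]\in\varphi^*H^1(G,\mathbb C).\tag{A.5}$$
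Moreover, $\varphi\circ\pi$ is regular in codimension one. By (T4) it equals $f_1(a)+f_2(b)$.

Evaluating the elements of $E$ gives a meromorphic map $\iota$ from the complexified $\Gamma$ to $W$. In the same way, $z$ and $t$ map to $A$ and $B$. Move the base point so that these maps are holomorphic and $\varphi\circ\iota$ has constant rank, say $e$. With a local logarithm on $G$, the map $\tilde\ell=\log\circ\,\varphi\circ\iota$ satisfies
$$\tilde\ell(\gamma(z,t))=\tilde g(z)+\tilde h(t).$$

**Step 5: the level sets are algebraic.** Let $S$ be a connected level set of $\tilde\ell$, of dimension $n-e$. Let $S^*$ be the Zariski closure of $\iota(S)$ in $W$. It is irreducible, and $\varphi$ is constant on it.

By (A.5) and (T5), on a smooth affine open subset of $S^*$ we have $\omega_j=df_j$ for regular functions $f_j$. By the definition of $\eta_f$, we have $\iota^*\omega_j=0$. Thus $f_j$ is constant on a Zariski dense subset of $S^*$, and $\omega_j$ restricts to zero on $S^*$. The pull-backs under $\varphi$ of the invariant one-forms on $G$ also restrict to zero on $S^*$.

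At points of $\iota(S)$, the map $\iota^*$ identifies the cotangent space of $W$, modulo the $\omega_j$, with the cotangent space of $\Gamma$. The two collections of forms therefore span a space of dimension $r+e$ at these points, and of at least that dimension at a general point of $S^*$. Hence
$$\dim S^*\le(n+r)-(r+e)=\dim S.$$
Applying the regular map $(y_0,\dots,y_{d_X})$ shows that $S$ lies in an algebraic variety of its own dimension. So $S$ is locally semialgebraic, and so is its set of real points.

Finally, restrict the real and imaginary parts of $\tilde\ell$ to the real manifold $\Gamma$. Move to a point where they have constant rank $k$, and select $k$ independent components as $\ell$. On a small coordinate box, the level sets of $\ell$ are connected, locally semialgebraic, analytic submanifolds. They are therefore algebraic, and (3.1) holds. ∎

### A.3 Proof of Lemma 3.4

Put $\Phi=\ell^{-1}$, and normalize $g$ so that $g(z_0)=0$. By adjustability the values of $h$ contain a ball. By (2.1), the translates $\Phi(g(z)+\cdot)$ span a finite-dimensional space of functions on this ball. By analyticity we may choose a basis of translates at points $z_1,\dots,z_m$ arbitrarily close to $z_0$, so that
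$$\Phi(g(z)+v)=\sum_{i=1}^me_i(z)\,\Phi(g(z_i)+v).$$
Applying this identity $n$ times shows that, on a smaller ball, all translates by $g(z^{(1)})+\dots+g(z^{(n)})$ lie in one finite-dimensional space, for $z^{(1)},\dots,z^{(n)}$ near $z_0$.

By responsiveness, no neighbourhood of $z_0$ is mapped by $g$ into a hyperplane. The derivatives of $g$ at points near $z_0$ therefore span $\mathbb R^n$, and these sums contain an open set. Differentiating with respect to the translation shows that the partial derivatives of $\Phi$ of all orders span a finite-dimensional space. Each coordinate of $\Phi$ thus satisfies a linear differential equation with constant coefficients in each variable, and is an exponential polynomial. ∎

### A.4 Proof of Theorem 3.6

Polynomials in a finite-rank kernel have finite rank. So if $P$ is a polynomial parameterization, $P(v)$ is conjugated whenever $v$ has finite rank, and $v=b+\mathbf w\cdot\mathbf z$ gives free loadings. If $\Phi$ is an exponential-polynomial parameterization, $\Phi(z+t)$ is a nontrivial conjugated model.

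Now let $\gamma$ be any conjugated model. We may suppose it nontrivial, since otherwise it lies only under case 1, where any function of $z$ alone or of $t$ alone has rank one. If $\Gamma$ is not algebraic, Theorem 3.2 gives a link with $k=1$.

If $\Gamma$ is algebraic, let $C$ be the normalization of its Zariski closure in $\mathbb C^{d_X+1}$. Choose $A$ and $B$ as in Step 3, now requiring only that the $s_j$ and $\mathbf c_j$ be regular on them. Equation (2.1) defines a dominant morphism from $A\times B$ to this closure, and it lifts to $C$ because $A\times B$ is normal. There are two cases.

- *Suppose that $C\cong\mathbb A^1$.* The curve $C$ is defined over $\mathbb R$ and its single point at infinity is real, so the isomorphism can be chosen real. It gives a polynomial parameterization $P$ of $\Gamma$. The coordinate $v$ on $C$ pulls back to a regular function on $A\times B$, so it has finite rank, and $\gamma=P(v)$.
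- *Suppose that $C\not\cong\mathbb A^1$.* Then $C$ has positive genus or at least two points at infinity. It therefore has a nonconstant morphism to a Jacobian or to $\mathbb C^\times$. By (T4), the real or imaginary part of a coordinate of its logarithm is a link with $k=1$ near a generic point.

A polynomial $\Gamma$ always falls under the first of these cases, since $\mathbb A^1$ then dominates $C$. In every other situation we have found a link with $k=1$. Lemma 3.4 then shows that $\Gamma$ is exponential-polynomial and that $\gamma=\Phi(g(z)+h(t))$. ∎

### A.5 Proof of Theorem 4.1

Let $\Lambda$ be the entire extension of $e^{\psi_X/\kappa}$. An exponential-polynomial parameterization $(\theta(v),\psi(v))$ consists of entire functions, and $\Lambda(\theta(v))=e^{\psi(v)/\kappa}$ holds on $\mathbb C$ by continuation. So $\theta$ omits the zeros of $\Lambda$, and is constant by Picard's theorem. There is thus no such parameterization, and Theorem 3.6 applies.

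For the binomial, negative binomial and hyperbolic secant families, take $\Lambda=1+e^\theta$, $1-e^\theta$ and $\cos\theta$.

If the sufficient statistic is bounded, $e^{\psi_X}$ is entire of exponential type, and bounded on the imaginary axis. If it had finitely many zeros, it would be a polynomial times $e^{a\theta}$ with $a$ real. Boundedness would force the polynomial to be constant, contradicting minimality.

For the Conway–Maxwell Poisson family, $e^{\psi_X(\theta)}=H(e^\theta)$, where $H(\lambda)=\sum_j\lambda^j/(j!)^\nu$ is entire of order $1/\nu$. Since $H(0)=1$, it suffices to show that $H$ has a zero. Otherwise Hadamard's theorem gives $H=e^P$, where $P(0)=0$ and $P$ is a polynomial of degree $m=1/\nu\geq2$. The coefficients of $P$ are then algebraic, so all the numbers $(j!)^{1/m}$ lie in one number field. Taking $j$ prime shows that every prime ramifies in this field, which is impossible. ∎

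### A.6 Proof of Theorem 4.2

For the first part, suppose that $\partial_z\gamma\not\equiv0$. By the reduction after Definition 3.1, we may assume that $\gamma$ is responsive and $n\geq1$. The log-probabilities $\lambda_x$ are affine functions of the ambient coordinates. They determine the point of $\Gamma$, and satisfy $\sum_xe^{\lambda_x}=1$.

Restrict this identity to an algebraic arc or to an exponential-polynomial curve in $\Gamma$. Exponentials of functions whose pairwise differences are nonconstant are linearly independent. For algebraic functions this follows from Ax's theorem [2], and for entire functions it is Borel's theorem [12, Ch. VII]. Group the $\lambda_x$ that differ by constants. Each group has a positive total coefficient, so only the group of constants can occur, and the curve is constant. Hence $\Gamma$ contains no algebraic arc and is not exponential-polynomial, which contradicts Corollary 3.5.

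For the second part, Corollary 3.3 would make $\psi_X$ an algebraic function. Along a generic line in a coordinate direction, its derivative is then algebraic, and extends meromorphically to a vertical strip with period $2\pi i$. A periodic algebraic function is constant. The corresponding sufficient statistic thus has zero variance, contradicting minimality. ∎
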